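# A Short Proof of the Local Error Expansion for Self-Aligned Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching (FM) generates samples by integrating an ordinary differential equation, and Euler steps lose covariance along the way. The Self-Aligned Drift (SADrift) sampler of Li et al. compensates with calibrated Gaussian noise and an acceleration estimate built from past velocities. Their main theorem identifies the remaining one-step error in distribution up to $O(h^3)$. The chief obstacle is that the stored velocities are noisy and correlated with the current state. This note shows that the obstacle needs no separate analysis. The elementary weak error estimate that the proof needs anyway can be restarted at a past step, and it then reduces the history bound to Taylor's formula on an exact trajectory. The mean and covariance formulas become special cases of a single expansion. The proof gives the full theorem, with fewer assumptions and for test functions of polynomial growth.

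## 1 Introduction

Linear flow matching joins a noise sample to a data sample by a line segment and averages the velocities of these segments into a vector field [1, 2]. The exact flow of this field reproduces the marginals of the interpolation. An Euler step of length $h$ falls short of the correct covariance by a term of order $h^2$.

Li et al. [3] address this loss with SADrift, which adds a history-based drift and a Gaussian perturbation to each step. Their Theorem 3.2 compares one such step with the exact flow from the same input. A direct Taylor expansion leaves two difficulties. The input does not have the FM marginal law, so the population identities hold only approximately. Also, the acceleration estimate divides noise of size $h$ by a time lag of size $h$, so its error is in general of order one.

Several ingredients are already known. Tsimpos and Marzouk [4] derive the balance between acceleration and conditional covariance by differentiating expectations along sample paths. Liu, Olszewski and Xu [5] use its weak form to describe the Euler error, which Obzherin and Khrulkov [6] study at the level of densities. The noise calibration rests on identities of Hatsell and Nolte [7] and Stein [8]. Telescoping a weak error along the exact dynamics is the method of Talay and Tubaro [9], and Conrad et al. [10] analyze weak errors of randomly perturbed ODE solvers. The only earlier proof of the SADrift theorem that I know is in [3]. It handles the first difficulty by telescoping and the second by a martingale decomposition of the velocity history.

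The observation of this note is that telescoping handles both. Applied to a function of a past state and the current state, it replaces the steps between them by the exact flow, at an expected cost of $O(h^2)$ per step. Starting at time zero removes the first difficulty. Starting at the time of a stored velocity removes the second.

The resulting proof is simpler in three ways. First, the stochastic history proposition of [3] is no longer needed. Second, one expansion gives all three conclusions, with no cross-covariance estimates. Third, a single scalar recursion gives the moment bounds, and no equation for a density is used.

## 2 Preliminaries

This section recalls the model and the sampler of [3], then fixes the assumptions and notation.

### 2.1 Linear flow matching

Let $\epsilon\sim\mathcal N(0,I)$ and $x_{\rm data}$ be independent, square-integrable vectors in $\mathbb R^D$. Put $u=x_{\rm data}-\epsilon$ and $X_t=\epsilon+tu$, and define

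$$
v(x,t)=\mathbb E[u\mid X_t=x],\qquad C(x,t)=\operatorname{Cov}(u\mid X_t=x).
$$

For $t<1$, Bayes' formula defines these at every $x$. Let $J$ be the spatial Jacobian of $v$, let $a=\partial_tv+Jv$ be the acceleration, and let $\Phi_{s,t}$ be the flow of $\dot x=v(x,t)$. For matrices, $A:B=\operatorname{tr}(A^\top B)$.

### 2.2 The sampler

Take a grid $0=t_0<\dots<t_N=1$, with $h_i=t_{i+1}-t_i$ and $h=\max_ih_i$. Fix $0\le\beta<1$, $0<\lambda<1$, $\kappa>0$ and $0<c_{\min}<c_{\max}$. SADrift with Euler proposals starts from $x_0\sim\mathcal N(0,I)$ and iterates

$$
x_{i+1}=x_i+h_iv_i+\frac{\alpha_ih_i^2}{2}\hat a_i+\nu_i\xi_i,\qquad
\alpha_i=\lambda\frac{1-e^{-\kappa h_i}}{\kappa h_i},\qquad
\nu_i^2=h_i^2(1-\alpha_i)\hat c_i. \tag{1}
$$

Here $v_i=v(x_i,t_i)$, and $x_0,\xi_0,\xi_1,\dots$ are independent standard Gaussians. The numbers $\alpha_i\in(0,\lambda)$ are deterministic.

The acceleration estimate is $\hat a_0=0$ and $\hat a_i=(v_i-m_i)/\ell_i$ for $i\ge1$, where

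$$
m_0=v_0,\quad m_{i+1}=\beta m_i+(1-\beta)v_i,\qquad \ell_0=0,\quad \ell_{i+1}=h_i+\beta\ell_i. \tag{2}
$$

The initial scale $\hat c_0\in[c_{\min},c_{\max}]$ is fixed. For $i\ge1$, $\hat c_i$ is the point of this interval nearest to

$$
\tilde c_i=\frac1{t_i}\Bigl(1+\frac{1-t_i}{D\nu_{i-1}}\,(v_i-m_i)\cdot\xi_{i-1}\Bigr). \tag{3}
$$

Write $a_i=a(x_i,t_i)$, $C_i=C(x_i,t_i)$ and $x_i^+=\Phi_{t_i,t_{i+1}}(x_i)$. The history $\mathcal H_i=\sigma(x_0,\xi_0,\dots,\xi_{i-1})$ determines $x_0,\dots,x_i$, $x_i^+$, $m_{i+1}$, $\hat a_i$ and $\nu_i$, and it is independent of $\xi_i$.

### 2.3 Regularity and notation

**Assumption R.** *The field $v$ is $C^3$ on $\mathbb R^D\times[0,1]$. Uniformly in $t$, it is Lipschitz in $x$ and its derivatives up to order three grow at most polynomially in $x$. The grid satisfies $h_i\ge\rho h$ for a fixed $\rho>0$.*

These are among the conditions of [3, Appendix B]. The additional conditions of [3, Appendix C] are not assumed here.

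Constants may depend on $D$, $v$, the test function and the fixed parameters. They never depend on the grid, on step indices or on times. With this convention:

- $\mathcal P^k$ is the class of $C^k$ functions whose derivatives of orders $0,\dots,k$ are bounded by $K(1+|x|)^q$ for constants $K,q$. It contains $C_b^k$ and all polynomials, and it is closed under products and compositions.
- For a random quantity, $Y=O(r)$ means $\|Y\|_{L^p}\le K_pr$ for every finite $p\ge1$.

By Hölder's inequality, $O(r)\,O(r')=O(rr')$, and a function of polynomial growth maps $O(1)$ to $O(1)$. Hence, for $f\in\mathcal P^k$, the Taylor polynomial of degree $k-1$ at an $O(1)$ point with an $O(h)$ increment has remainder $O(h^k)$.

Since $v$ is Lipschitz, its flow is global. Gronwall's inequality, applied to the ODE and its first two variational equations, shows that $\Phi_{s,t}$ has linear growth, a bounded first derivative, and a second derivative of polynomial growth. Thus $\Phi_{s,t}\in\mathcal P^2$. The first three time derivatives of a trajectory are $v$, $a$ and $\partial_ta+(v\cdot\nabla)a$, all of polynomial growth. So for $y=O(1)$, $s\le t$ and $z=\Phi_{s,t}(y)$, Taylor's formula in time gives

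$$
z=y+(t-s)v(y,s)+\tfrac12(t-s)^2a(y,s)+O\bigl((t-s)^3\bigr), \tag{4}
$$

$$
v(z,t)-v(y,s)-(t-s)a(z,t)=O\bigl((t-s)^2\bigr). \tag{5}
$$

## 3 Method

We begin with the population identities, then compare the sampler with the exact flow, and end with the theorem. Appendices A–C give the proofs in the same order.

### 3.1 Acceleration and conditional covariance

**Lemma 3.1** (Population identities). *Let $0<t<1$. Then $\Phi_{0,t}(\epsilon)$ has the law of $X_t$, and for $\varphi\in\mathcal P^2$,*

$$
\mathbb E[a(X_t,t)\cdot\nabla\varphi(X_t)]=\mathbb E[C(X_t,t):\nabla^2\varphi(X_t)]. \tag{6}
$$

*Moreover, for every $x$,*

$$
t\,C(x,t)=I+(1-t)J(x,t). \tag{7}
$$

These facts are known [2–5, 7], and short proofs are included for completeness. Equation (6) comes from differentiating the equality of laws twice in time.

### 3.2 Velocity memory and the restarted weak error

By (2), the sequence $\tau_i=t_i-\ell_i$ satisfies $\tau_0=t_0$ and $\tau_{i+1}=\beta\tau_i+(1-\beta)t_i$. It therefore averages past times with the same weights that $m_i$ gives to past velocities. For $i\ge1$,

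$$
\ell_i\hat a_i=\sum_{j<i}\omega_{ij}(v_i-v_j),\qquad
\ell_i=\sum_{j<i}\omega_{ij}(t_i-t_j)\ge\rho h. \tag{8}
$$

The weights are $\omega_{i0}=\beta^{i-1}$ and $\omega_{ij}=(1-\beta)\beta^{i-1-j}$ for $1\le j<i$, with $0^0=1$. They sum to one, and

$$
\sum_{j<i}\omega_{ij}(i-j)^2\le\sum_{n\ge1}n^2\beta^{n-1}<\infty. \tag{9}
$$

**Lemma 3.2** (Moments). *For all steps $k$, $x_k=O(1)$ and $\hat a_k=O(1)$.*

Subtracting (4) from (1) now gives the one-step defect

$$
x_{k+1}-x_k^+=\nu_k\xi_k+\frac{h_k^2}{2}(\alpha_k\hat a_k-a_k)+O(h^3)=\nu_k\xi_k+O(h^2). \tag{10}
$$

Its leading term is $O(h)$ and is centered given $\mathcal H_k$. This yields the one comparison estimate that the proof uses.

**Proposition 3.3** (Restarted weak error). *For $F\in\mathcal P^2(\mathbb R^D\times\mathbb R^D)$ and $0\le j<i\le N$,*

$$
\boxed{\;\mathbb E\,F(x_j,x_i)=\mathbb E\,F\bigl(x_j,\Phi_{t_j,t_i}(x_j)\bigr)+O\bigl((i-j)h^2\bigr).\;} \tag{11}
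$$

Each summand in (8) involves only the two states $x_j$ and $x_i$. In expectation, (11) lets us place both on one exact trajectory, where (5) applies.

### 3.3 Local error in distribution

Put $\bar C_i=\mathbb E\,C_i$, $\bar c_i=\operatorname{tr}\bar C_i/D$ and $\varepsilon_i=\mathbb E[\hat c_i-\tilde c_i]$.

**Theorem 3.4** (Li et al. [3, Theorem 3.2]). *Under Assumption R, let $1\le i<N$. For every $\varphi\in\mathcal P^4$, and in particular for every $\varphi\in C_b^4(\mathbb R^D)$,*

$$
\mathbb E\varphi(x_i^+)-\mathbb E\varphi(x_{i+1})
=\frac{h_i^2(1-\alpha_i)}2\,\mathbb E\bigl[(C_i-\hat c_iI):\nabla^2\varphi(x_i)\bigr]+O(h^3). \tag{12}
$$

*Furthermore, $\mathbb Ex_i^+-\mathbb Ex_{i+1}=O(h^3)$ and, in Frobenius norm,*

$$
\operatorname{Cov}(x_i^+)-\operatorname{Cov}(x_{i+1})
=h_i^2(1-\alpha_i)\bigl[\bar C_i-(\bar c_i+\varepsilon_i)I\bigr]+O(h^3). \tag{13}
$$

One version of [3] omits the noise at the last step and states the theorem for $i<N-1$. That statement is also covered, since the earlier steps are unchanged.

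## 4 Comparison with the original proof

| Task | Proof in [3] | Proof here |
|---|---|---|
| Law of the input | Telescoping from time zero | Eq. (11) with $j=0$ |
| Noisy history | Proposition B.1: stochastic expansion of velocity increments, a martingale sum, and separate remainder and decorrelation bounds | Eq. (11) again, with (5) |
| Mean and covariance | A second expansion, using cross-covariance identities and estimates | Linear and quadratic $\varphi$ in (12) |
| Moment bounds | Two coupled recursions, for small $h$ | One recursion, for every $h$ |
| Identity (6) | Transport equation for a joint density, momentum balance, integration by parts | Two time derivatives of an expectation |
| Calibration | Eq. (7) and Stein's identity | The same |

The main saving is in the second row. The weights in (8) and the noise-free Taylor bound already appear in [3, Lemma B.2], but that lemma treats smooth velocity traces and is not used to prove the theorem. Proposition 3.3 makes the noise-free calculation sufficient for the noisy sampler.

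The factor $i-j$ in (11) also absorbs the factor $1/t$ that arises when (7) is solved for $C$. This is why no growth assumption on $C$ or its derivatives is needed.

## Conclusions

The local error expansion for SADrift follows from one Taylor expansion, one telescoping estimate used twice, and standard Gaussian and flow identities.

**Limitations.** As in [3], the theorem concerns the population field, Euler proposals, fixed dimension and fixed $\beta<1$. Proposition B.1 of [3] also covers test fields that are merely Lipschitz. The theorem does not need that case, and it is not reproved here.

## References

[1] Lipman, Y., R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

[2] Liu, X., C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In *ICLR*, 2023.

[3] Li, S., J. Xu, W. Chen, J. Yang, F. Wang, D. Zhou, D. Zeng. Inference-time self-aligned drift for few-step flow matching. In *NeurIPS*, 2026. See also arXiv:2612.11580.

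[4] Tsimpos, P., Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.

[5] Liu, Z., J. Olszewski, J. Xu. Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343, 2026.

[6] Obzherin, E., V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026.

[7] Hatsell, C., L. Nolte. Some geometric properties of the likelihood ratio. *IEEE Transactions on Information Theory*, 17(5):616–618, 1971.

[8] Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[9] Talay, D., L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8(4):483–509, 1990.

[10] Conrad, P. R., M. Girolami, S. Särkkä, A. Stuart, K. Zygalakis. Probability measures for numerical solutions of differential equations. arXiv:1506.04592, 2015.

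## A The interpolation and the exact flow

*Proof of Lemma 3.1.* For $f\in C_c^\infty$, let $w(x,s)=f(\Phi_{s,t}(x))$. This function has a bounded spatial gradient. It is constant along the flow, so $\partial_sw=-v\cdot\nabla w$. Hence

$$
\frac{d}{ds}w(X_s,s)=\bigl(u-v(X_s,s)\bigr)\cdot\nabla w(X_s,s).
$$

The right side is bounded by $K(1+|\epsilon|+|u|)$ and has mean zero by the definition of $v$. Integrating over $[0,t]$ gives $\mathbb Ef(X_t)=\mathbb Ef(Z_t)$, where $Z_t=\Phi_{0,t}(\epsilon)$. Thus $X_t$ and $Z_t$ have the same law. In particular $X_{1/2}$ has all moments, and so does $u=2(X_{1/2}-\epsilon)$.

We may therefore differentiate $\mathbb E\varphi(X_t)=\mathbb E\varphi(Z_t)$ twice under the expectations:

$$
\mathbb E[uu^\top:\nabla^2\varphi(X_t)]
=\mathbb E\bigl[(vv^\top:\nabla^2\varphi+a\cdot\nabla\varphi)(Z_t,t)\bigr].
$$

Replace $Z_t$ by $X_t$ on the right and use $\mathbb E[uu^\top\mid X_t]=(vv^\top+C)(X_t,t)$ on the left. This gives (6).

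Finally, the law of $x_{\rm data}$ given $X_t=x$ is proportional to

$$
\exp\Bigl(\frac{t\,x\cdot y-t^2|y|^2/2}{(1-t)^2}\Bigr)\,p_{\rm data}(dy).
$$

The Gaussian factor permits differentiation in $x$ under the integral. The Jacobian of the mean of this law is therefore $t/(1-t)^2$ times its covariance. Since $x_{\rm data}=X_t+(1-t)u$, the mean is $x+(1-t)v$ and the covariance is $(1-t)^2C$. This gives (7). ∎

## B Estimates along the sampler

*Proof of Lemma 3.2.* Fix $p$ and let $M_k=1+\max_{j\le k}\|x_j\|_{L^p}$. Linear growth of $v$ and (8) give $\|v_k\|_{L^p}+h\|\hat a_k\|_{L^p}\le KM_k$. Also $\nu_k\le h_k\sqrt{c_{\max}}$. By (1),

$$
\|x_{k+1}-x_k\|_{L^p}\le K_ph_kM_k,\qquad\text{so}\qquad M_{k+1}\le(1+K_ph_k)M_k.
$$

Since $\sum_kh_k=1$, we get $M_k\le e^{K_p}M_0$. Thus $x_k=O(1)$ and $x_{k+1}-x_k=O(h)$, and consequently $v_{k+1}-v_k=O(h)$. Inserting $v_k-v_j=O((k-j)h)$ into (8) and using (9) gives $\hat a_k=O(1)$. ∎

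*Proof of Proposition 3.3.* For $j\le k<i$, let $G_k(y,z)=F(y,\Phi_{t_{k+1},t_i}(z))$, which lies in $\mathcal P^2$. Because $\Phi_{t_{k+1},t_i}(x_k^+)=\Phi_{t_k,t_i}(x_k)$,

$$
F(x_j,x_i)-F\bigl(x_j,\Phi_{t_j,t_i}(x_j)\bigr)
=\sum_{k=j}^{i-1}\bigl[G_k(x_j,x_{k+1})-G_k(x_j,x_k^+)\bigr].
$$

By (10) and Taylor's formula, the $k$th summand equals $\nu_k\nabla_zG_k(x_j,x_k^+)\cdot\xi_k+O(h^2)$. The coefficient of $\xi_k$ is $\mathcal H_k$-measurable, so each of the $i-j$ summands has expectation $O(h^2)$. ∎

## C Local expansion and noise calibration

*Proof of Theorem 3.4.*

**One step.** Expand $\varphi(x_{i+1})$ to second order about $x_i^+$, using (10). The term $\nu_i\xi_i\cdot\nabla\varphi(x_i^+)$ has mean zero. The other terms are $O(h^2)$, and $x_i^+-x_i=O(h)$, so their derivatives of $\varphi$ may be evaluated at $x_i$ at a cost of $O(h^3)$. Using $\mathbb E[\xi_i\xi_i^\top\mid\mathcal H_i]=I$, we obtain

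$$
\mathbb E\varphi(x_i^+)-\mathbb E\varphi(x_{i+1})
=\frac{h_i^2}2\,\mathbb E\bigl[(a_i-\alpha_i\hat a_i)\cdot\nabla\varphi(x_i)-(1-\alpha_i)\hat c_i\,I:\nabla^2\varphi(x_i)\bigr]+O(h^3).
$$

To prove (12), it remains to show

$$
\mathbb E[a_i\cdot\nabla\varphi(x_i)-C_i:\nabla^2\varphi(x_i)]=O(h),\qquad
\mathbb E[(\hat a_i-a_i)\cdot\nabla\varphi(x_i)]=O(h). \tag{14}
$$

**Starting at time zero.** Let $g=a(\cdot,t_i)\cdot\nabla\varphi-C(\cdot,t_i):\nabla^2\varphi$. Assumption R gives $a,J\in\mathcal P^2$, so (7) and $\varphi\in\mathcal P^4$ give $t_ig\in\mathcal P^2$. By Lemma 3.1, $\mathbb Eg(\Phi_{0,t_i}(x_0))=0$. Applying (11) with $j=0$ and $F(y,z)=t_ig(z)$ yields

$$
t_i\,\mathbb Eg(x_i)=O(ih^2).
$$

Since $t_i\ge\rho ih$, the first bound in (14) follows.

**Starting at a stored velocity.** For $j<i$, define $F_j\in\mathcal P^2$ by

$$
F_j(y,z)=\bigl[v(z,t_i)-v(y,t_j)-(t_i-t_j)a(z,t_i)\bigr]\cdot\nabla\varphi(z).
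$$

By (5), $F_j(x_j,\Phi_{t_j,t_i}(x_j))=O((i-j)^2h^2)$. By (11), $\mathbb EF_j(x_j,x_i)$ obeys the same bound. Then (8) and (9) give

$$
\ell_i\,\mathbb E[(\hat a_i-a_i)\cdot\nabla\varphi(x_i)]=\sum_{j<i}\omega_{ij}\,\mathbb EF_j(x_j,x_i)=O(h^2).
$$

Since $\ell_i\ge\rho h$, the second bound in (14) follows. This proves (12).

**Mean and covariance.** Taking $\varphi$ to be a coordinate in (12) shows that the means differ by $O(h^3)$. They are bounded, so their outer products also differ by $O(h^3)$. Taking $\varphi$ to be a product of two coordinates then gives

$$
\operatorname{Cov}(x_i^+)-\operatorname{Cov}(x_{i+1})=h_i^2(1-\alpha_i)\bigl[\bar C_i-(\mathbb E\hat c_i)I\bigr]+O(h^3).
$$

We compute $\mathbb E\hat c_i$ as in [3]. Stein's identity [8] states that $\mathbb E[f(\xi)\cdot\xi]=\mathbb E[\operatorname{div}f(\xi)]$ for a standard Gaussian $\xi$ and a Lipschitz $C^1$ map $f:\mathbb R^D\to\mathbb R^D$. Given $\mathcal H_{i-1}$, the vector $v_i-m_i$ is such a function of $\xi_{i-1}$, with Jacobian $\nu_{i-1}J(x_i,t_i)$. Also $\tilde c_i$ is integrable, because $\nu_{i-1}^2\ge h_{i-1}^2(1-\lambda)c_{\min}$. Hence (3) and (7) give

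$$
\mathbb E\tilde c_i=\frac{1}{Dt_i}\,\mathbb E\operatorname{tr}\bigl[I+(1-t_i)J(x_i,t_i)\bigr]=\bar c_i.
$$

Therefore $\mathbb E\hat c_i=\bar c_i+\varepsilon_i$, which proves (13). ∎
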